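\documentclass[twocolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,paralist,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\lP}{\underline{P}}
\newcommand{\uP}{\bar{P}}
\newcommand{\lpi}{\underline{\pi}}
\newcommand{\upi}{\bar{\pi}}
\newcommand{\lr}{\leq_r}
\newcommand{\MAP}{\mathrm{MAP}}

\begin{document}

\title{Stochastic Dominance Bounds for HMM Filters: A Sign Change Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Krishnamurthy and Rojas that copositively ordered transition matrices yield sample path bounds for a Hidden Markov Model (HMM) filter. The hypothesis and the conclusion turn out to be the same linear inequality, evaluated at two different posteriors. Its coefficients change sign at most once, so a termwise comparison of two sums finishes the proof. The composition formula for totally positive matrices, transitivity of the likelihood ratio order and first order dominance are not needed. The original statement fails exactly when the transition matrix has a zero column other than its first or last. We prove it for every other transition matrix, and for the exceptional ones under a corrected hypothesis that is also necessary.
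\end{abstract}

\section{Introduction}
Let $\{x_k\}$ be a Markov chain on $\{1,\ldots,X\}$ with transition matrix $P$, and let $y_k$ be a noisy measurement of $x_k$. The posterior $\pi_k$ of $x_k$ given $y_1,\ldots,y_k$ obeys
\begin{equation}\label{eq:filter}
\pi_{k+1}=T(\pi_k,y_{k+1};P),\quad
T(\pi,y;P)=\frac{B_yP'\pi}{\one'B_yP'\pi},
\end{equation}
where the diagonal matrix $B_y$ holds the likelihoods of $y$ and a prime denotes transposition. An update takes $O(X^2)$ operations, but only $O(XR)$ if $P$ has rank $R$. Krishnamurthy and Rojas \cite{KR14} therefore replace $P$ by low rank matrices $\lP$ and $\uP$. Their main result, \cite[Theorem~1]{KR14}, gives conditions under which the two cheaper filters enclose $\pi_k$ in the monotone likelihood ratio (MLR) order $\lr$ at all times.

\subsection*{Motivation and Main Results}
{\em How much of the theory of stochastic orders does this theorem require?} The proof in \cite{KR14} places a third distribution between the lower posterior $\lpi_{k+1}$ and $\pi_{k+1}$, namely $T(\lpi_k,y_{k+1};P)$. That proof is brief because it takes four results as known:
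\begin{compactenum}[(i)]
\item a matrix that is totally positive of order 2 (TP2) preserves the MLR order;
\item the MLR order is transitive;
\item MLR dominance implies first order dominance;
\item first order dominance orders the means.
\end{compactenum}
This paper makes two contributions.

\noindent 1. {\em A direct proof}: We compare $\lpi_{k+1}$ with $\pi_{k+1}$ without an intermediate distribution, and use none of (i)--(iv). Their place is taken by one observation: a sum $\sum_j f_j(v_j-cu_j)$ is nonnegative if both factors pass from negative to positive at the same index. Sec.~\ref{sec:main} states the theorem and explains the choice of $f$. The appendix contains the whole proof, which quotes no outside result.

\noindent 2. {\em Exact range of validity}: The ordering of matrices in \cite{KR14} tests only neighboring states, and so misses what happens across a zero column. Sec.~\ref{sec:sharp} determines the matrices $P$ for which this invalidates the original statement, and shows that skipping the common zero columns is the weakest possible repair.

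\subsection*{Related Work}
MLR comparisons of Bayesian updates are a standard tool in partially observed control; see Lovejoy \cite{Lov87}, and \cite{KP14} for copositivity conditions. The bounds of \cite{KR14} are treated again in \cite[Sec.~4.6]{Kri15}. We know of no earlier proof that departs from the route described above. Result (i) is usually obtained from the Cauchy--Binet, or basic composition, formula \cite{Kar68}. That formula can also order the means, but even this shortened version of the route needs both the formula and (ii).

D\"umbgen and M\"osching \cite{DM22} treat the MLR order for distributions with arbitrary supports, including its transitivity. The normalized ratio (\ref{eq:theta}) below appears in their work.

The sign change principle itself is classical. Lemma~\ref{lem:sign} is a finite form of a lemma of Karlin and Rubin \cite{KRu56}; see also \cite[Sec.~3.4]{LR05} and \cite{Ath02}. That a combination of two columns of a TP2 matrix changes sign at most once is the simplest case of variation diminution \cite{Kar68}. Single crossing has also been applied to filters in \cite{Kri19}, in order to compare sensors in the convex order. What is contributed here is the use of a test vector built from the prediction of the bounding filter, which lets the principle act directly on the copositivity hypothesis.

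\section{Stochastic Dominance of Filters via a Sign Change}\label{sec:main}

\subsection{Signal Model and Filters}
Write $\Pi$ for the set of probability vectors in $\mathbb{R}^X$ and $e_1,\ldots,e_X$ for its vertices. The diagonal entries $B_{iy}\geq0$ of $B_y$ may be probabilities or densities. Running (\ref{eq:filter}) on one observation sequence with the transition matrices $\lP$, $P$, $\uP$ produces $\lpi_k$, $\pi_k$, $\upi_k$. As is implicit in \cite{KR14}, only updates with a nonzero denominator are considered.

With $g=(1,\ldots,X)'$, the three conditional means are
\[
\underline{x}_k=g'\lpi_k,\qquad \hat{x}_k=g'\pi_k,\qquad \bar{x}_k=g'\upi_k .
\]
The maximum a posteriori estimates $\underline{x}^{\MAP}_k$, $x^{\MAP}_k$, $\bar{x}^{\MAP}_k$ are the states that maximize the three posteriors. Ties are broken by one fixed priority list of the states, for instance smallest first. Some such rule is needed even to compare the estimates of three identical posteriors.

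\subsection{Preliminary Definitions}

\begin{definition}[MLR order]
For $u,v\in\Pi$, write $u\lr v$ if
\begin{equation}\label{eq:mlr}
u_iv_j\geq u_jv_i\quad\text{for all } i<j .
\end{equation}
\end{definition}
Cross-multiplying shows that (\ref{eq:mlr}) can be restated as
\begin{equation}\label{eq:theta}
\theta_i=\frac{v_i}{u_i+v_i}\ \text{ is nondecreasing on } \{i:u_i+v_i>0\}.
\end{equation}

\begin{definition}[TP2]
The matrix $P$ is TP2 if $P_{im}P_{jn}\geq P_{in}P_{jm}$ whenever $i<j$ and $m<n$.
\end{definition}

\begin{definition}[Copositive ordering]\label{def:cop}
For transition matrices $Q$ and $P$, let $S(Q,P)$ be the set of indices of the nonzero columns of $Q+P$. Write $Q\preceq P$ if
\begin{equation}\label{eq:cop}
(Q'\pi)_m(P'\pi)_n\geq(Q'\pi)_n(P'\pi)_m
\end{equation}
for all $\pi\in\Pi$ and all consecutive elements $m<n$ of $S(Q,P)$.
\end{definition}

In \cite{KR14} the ordering is defined by copositivity of certain matrices $M^{(m)}$, $1\leq m<X$. The form $\pi'M^{(m)}\pi$ is twice the difference of the two sides of (\ref{eq:cop}) with $n=m+1$, and it vanishes unless both $m$ and $m+1$ belong to $S(Q,P)$. Hence {\em the two definitions coincide whenever $S(Q,P)$ is an interval}. This is so for every $Q$ if columns $2,\ldots,X-1$ of $P$ are nonzero, for example if $P$ is irreducible. The other case is examined in Sec.~\ref{sec:sharp}.

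\subsection{Upper and Lower Sample Path Bounds}

\begin{framed}
\begin{theorem}[Krishnamurthy and Rojas \cite{KR14}]\label{thm:main}
Let $P$ be a transition matrix.
\begin{compactenum}
\item Some transition matrices $\lP,\uP$ satisfy $\lP\preceq P\preceq\uP$.
\item For every such pair, every $\pi\in\Pi$ and every $y$,
\[
T(\pi,y;\lP)\lr T(\pi,y;P)\lr T(\pi,y;\uP).
\]
\item If in addition $P$ is TP2 and $\lpi_0\lr\pi_0\lr\upi_0$ (in particular, if the priors are equal), then
\[
\lpi_k\lr\pi_k\lr\upi_k\quad\text{for all } k,
\]
and moreover
\begin{compactenum}
\item $\underline{x}_k\leq\hat{x}_k\leq\bar{x}_k$,
\item $\underline{x}^{\MAP}_k\leq x^{\MAP}_k\leq\bar{x}^{\MAP}_k$.
\end{compactenum}
\end{compactenum}
\end{theorem}
\end{framed}

Neither $\lP$ nor $\uP$ has to be TP2. The priors, likelihoods and transition matrices may all contain zeros.

{\em Why does one sign change suffice?}
The substance of the theorem is the induction step in Statement~3. Let $u=\lpi_k$ and $v=\pi_k$, and let $q=\lP'u$ be the prediction of the lower filter. For consecutive $m<n$, put
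\begin{equation}\label{eq:f}
f_j=q_mP_{jn}-q_nP_{jm},\qquad j=1,\ldots,X .
\end{equation}
The copositivity hypothesis at $u$ reads $f'u\geq0$, and the inequality to be proved reads $f'v\geq0$. Since $P$ is TP2, the negative entries of $f$ come before its positive entries. Passing from $u$ to $v$ multiplies the terms of $f'u$ by the nondecreasing weights $v_j/u_j$. These weights favor the positive terms, so the sum stays nonnegative.

\section{Analysis of the Hypothesis}\label{sec:sharp}
This section shows that Definition~\ref{def:cop} gives up nothing relative to \cite{KR14}. It is not used in the proof. Fix an observation $y$ whose likelihoods $B_{iy}$ are all positive.

\subsubsection{Failure at a zero column}
Suppose column $l$ of $P$ is zero, where $1<l<X$. Take
\[
\lP=\one e_{l+1}',\qquad \uP=\one e_{l-1}' .
\]
For both pairs $(\lP,P)$ and $(P,\uP)$, the right side of (\ref{eq:cop}) is zero whenever $n=m+1$. So $\lP\preceq P\preceq\uP$ in the sense of \cite{KR14}. Statement~2 would then give $e_{l+1}\lr p\lr e_{l-1}$ for $p=T(\pi,y;P)$. The first relation forces $p_i=0$ for $i\leq l$, and the second forces $p_i=0$ for $i\geq l$. This is impossible. Assuming TP2 does not help: take $X=3$ and every row of $P$ equal to $(\tfrac12,0,\tfrac12)$.

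Together with Theorem~\ref{thm:main}, this shows that the theorem as worded in \cite{KR14} is true for $P$ if and only if columns $2,\ldots,X-1$ of $P$ are nonzero.

\subsubsection{Necessity of the corrected ordering}
Let $\lP,\uP$ be any transition matrices for which the conclusion of Statement~2 holds at $y$ for all $\pi$. Cancelling the likelihoods and denominators gives $\lP'\pi\lr P'\pi\lr\uP'\pi$. This includes the inequalities (\ref{eq:cop}), so $\lP\preceq P\preceq\uP$ in the sense of Definition~\ref{def:cop}.

\section{Discussion}
The sample path bounds of \cite{KR14} follow from a termwise comparison of two sums. The test vector (\ref{eq:f}) orders the posteriors, and the test vector $f_j=j-g'u$ orders their means. The only other device is a passage to positive vectors by continuity. It also justifies the step from neighboring states to all pairs of states, which the earlier route needs as well and which \cite{KR14} leaves implicit. The multivariate extension and the variational distance estimates of \cite{KR14} are separate results and are not considered here.

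\appendix[Proof of Theorem \ref{thm:main}]

\begin{lemma}\label{lem:sign}
Let $u\lr v$ have positive entries. If no positive entry of $f\in\mathbb{R}^X$ precedes a negative one, then $f'v\geq c\,f'u$ for some $c>0$.
\end{lemma}
\begin{IEEEproof}
Choose a state $t$ with $f_j\leq0$ for $j<t$ and $f_j\geq0$ for $j>t$, and put $c=v_t/u_t$. As $v_j/u_j$ is nondecreasing, $f_j(v_j-cu_j)\geq0$ for each $j$. Sum over $j$.
\end{IEEEproof}

\medskip
\noindent{\em Statement 1.}
As in \cite{KR14}, take $\lP=\one e_1'$ and $\uP=\one e_X'$. In both comparisons the right side of (\ref{eq:cop}) is zero.

\medskip
\noindent{\em Statements 2, 3 and 3(a).}
Let $u\lr v$, and suppose that $u=v$ or that $P$ is TP2. We claim that
\begin{equation}\label{eq:claim}
\lP'u\lr P'v,\qquad P'u\lr\uP'v,\qquad g'u\leq g'v .
\end{equation}
This is enough. Applying $B_y$ to two vectors and normalizing multiplies both sides of (\ref{eq:mlr}) by the same nonnegative number. So the case $u=v$ is Statement~2, while the TP2 case gives Statement~3 by induction on $k$, together with 3(a).

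By continuity we may assume that $u$ and $v$ are positive. Indeed, put $w=u+v$ and extend $\theta$ in (\ref{eq:theta}) to a nondecreasing vector in $[0,1]^X$, with $\theta\equiv\frac12$ if $u=v$. For $\epsilon>0$, the probability vectors
\[
u^\epsilon_i\propto(1-\theta_i+\epsilon)(w_i+\epsilon),\qquad
v^\epsilon_i\propto(\theta_i+\epsilon)(w_i+\epsilon)
\]
are positive, satisfy the same hypotheses as $u,v$, and tend to $u,v$ as $\epsilon\to0$.

For the first relation in (\ref{eq:claim}), put $q=\lP'u$. The vector $q+P'v$ is positive exactly on $S(\lP,P)$. By (\ref{eq:theta}), it suffices to compare consecutive elements $m<n$ of this set. With $f_j=q_mP_{jn}-q_nP_{jm}$, the required inequality is $f'v\geq0$, and (\ref{eq:cop}) at $\pi=u$ says that $f'u\geq0$. This settles the case $u=v$.

Now let $P$ be TP2. If $f_i>0>f_j$ for some $i<j$, then
\[
q_mP_{in}>q_nP_{im}\geq0,\qquad q_nP_{jm}>q_mP_{jn}\geq0 .
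\]
Multiplying gives $P_{in}P_{jm}>P_{im}P_{jn}$, contrary to TP2. Hence Lemma~\ref{lem:sign} applies, and $f'v\geq c\,f'u\geq0$.

For the second relation, define $f$ in the same way from $q=\uP'v$ and consecutive $m<n$ in $S(P,\uP)$. The required inequality is now $f'u\leq0$, and $P\preceq\uP$ at $\pi=v$ says that $f'v\leq0$. Either $u=v$, or Lemma~\ref{lem:sign} applies as before and gives $c\,f'u\leq f'v\leq0$.

For the third, Lemma~\ref{lem:sign} with $f_j=j-g'u$ gives
\[
g'v-g'u=f'v\geq c\,f'u=0 .
\]

\noindent{\em Statement 3(b).}
This is the argument of \cite{KR14}, with ties included. Let $u\lr v$ be arbitrary elements of $\Pi$, with selected maximizers $a$ and $b$. If $b<a$, then (\ref{eq:mlr}) gives
\[
u_bv_a\geq u_av_b=\max_iu_i\cdot\max_iv_i>0 .
\]
So both $a$ and $b$ maximize both vectors. The priority list would then rank $a$ above $b$ and also $b$ above $a$. Therefore $a\leq b$. \hfill$\blacksquare$

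\begin{thebibliography}{10}

\bibitem{KR14}
V.~Krishnamurthy and C.~R. Rojas, ``Reduced complexity filtering with stochastic dominance bounds: A convex optimization approach,'' arXiv:1407.0738, 2014.

\bibitem{Lov87}
W.~S. Lovejoy, ``Some monotonicity results for partially observed Markov decision processes,'' \emph{Operations Research}, vol.~35, pp.~736--743, 1987.

\bibitem{KP14}
V.~Krishnamurthy and U.~Pareek, ``Myopic bounds for optimal policy of POMDPs: An extension of Lovejoy's structural results,'' arXiv:1404.3328, 2014.

\bibitem{Kri15}
V.~Krishnamurthy, ``Structural results for partially observed Markov decision processes,'' arXiv:1512.03873, 2015.

\bibitem{Kar68}
S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.

\bibitem{DM22}
L.~D\"umbgen and A.~M\"osching, ``On stochastic orders and total positivity,'' arXiv:2209.07868, 2022.

\bibitem{KRu56}
S.~Karlin and H.~Rubin, ``The theory of decision procedures for distributions with monotone likelihood ratio,'' \emph{Annals of Mathematical Statistics}, vol.~27, pp.~272--299, 1956.

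\bibitem{LR05}
E.~L. Lehmann and J.~P. Romano, \emph{Testing Statistical Hypotheses}, 3rd~ed. Springer, 2005.

\bibitem{Ath02}
S.~Athey, ``Monotone comparative statics under uncertainty,'' \emph{Quarterly Journal of Economics}, vol.~117, pp.~187--223, 2002.

\bibitem{Kri19}
V.~Krishnamurthy, ``Convex stochastic dominance in Bayesian localization, filtering and controlled sensing POMDPs,'' arXiv:1904.00287, 2019.

\end{thebibliography}
\end{document}
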